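# On Euclidean Metrics and the Convex Hull of Separated Line Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every Euclidean metric on $n$ points is an average of line metrics. We ask how far apart the points must be for the line metrics to be chosen with all distances at least $1$, so that the metric lies in the convex set $Q_n$ associated with graph layout problems. The regular simplex needs a minimum distance of order $n$, and random projection shows that order $n^2$ always suffices. We prove that neither is the answer: the worst case over all dimensions lies between $n^{3/2-o(1)}$ and $n^{5/3+o(1)}$. In the plane it is already at least $n^{5/4-o(1)}$. If the ratio of the largest to the smallest distance is $n^{o(1)}$, the answer is $n^{1+o(1)}$. The exact worst-case exponent remains open.

## 1. Introduction

A metric $d$ on $[n]=\{1,\dots,n\}$ is *$t$-separated* if $d_{ij}\ge t$ for all $i\ne j$. It is *Euclidean* if $d_{ij}=|p_i-p_j|$ for some points $p_i\in\mathbb R^k$, and it is a *line metric* if one can take $k=1$. Letchford, Reinelt, Seitz and Theis [10] studied the convex hull $Q_n$ of the $1$-separated line metrics, and its closure $\overline{Q_n}$.

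When no separation is required, every Euclidean metric is a convex combination of line metrics. We ask whether this fact survives separation, and at what price. Let $t_n$ be the infimum of those $t$ for which every $t$-separated Euclidean metric on $[n]$ lies in $Q_n$. Define $\bar t_n\le t_n$ in the same way with $\overline{Q_n}$. We write $t_{n,k}$ and $\bar t_{n,k}$ when only points in $\mathbb R^k$ are allowed.

The question is also one about valid inequalities. The facets of the cut cone give facets of $\overline{Q_n}$ when their right-hand sides are raised as far as possible [10, Proposition 4.4]. The number $\bar t_n$ measures how deeply the valid inequalities of $\overline{Q_n}$ can cut into the Euclidean metrics. For $\ell_1$-embeddable metrics, the corresponding number is infinite once $n\ge4$.

Simple arguments give $(n+1)/3\le \bar t_n\le t_n\le 2n^2$. Our main result improves both bounds by a power of $n$. For all large $n$,
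$$n^{3/2}e^{-C\sqrt{\log n}}\ \le\ \bar t_n\ \le\ t_n\ \le\ n^{5/3}(\log n)^C .$$
We do not close the gap between $3/2$ and $5/3$.

Section 2 discusses earlier work. Section 3 gives one tool for excluding a metric from $\overline{Q_n}$ and one for placing it in $Q_n$. Section 4 proves the lower bound, in a form that covers every dimension $k\ge2$. Section 5 proves the upper bound, and finds the exact exponent for metrics whose distances differ by a factor of at most $n^{o(1)}$. Section 6 lists some open questions.

As to notation, logarithms are natural, and $C$ is an absolute constant that may change between occurrences. We identify $i$ with the point $p_i$. A *layout* is a linear order on $[n]$. The cut metric $d_U$ equals $1$ on the pairs separated by $U\subseteq[n]$, and $0$ on the others.

## 2. Literature Review

### 2.1 The set $Q_n$ and graph layouts

Let $P_n$ be the convex hull of the line metrics obtained by placing the points at $1,\dots,n$, and let $\mathrm{CUT}_n$ be the cone generated by the cut metrics. Then $\overline{Q_n}=P_n+\mathrm{CUT}_n$, and $Q_n$ is not closed for $n\ge4$ [10]. The polytope $P_n$ was investigated by Amaral and Letchford [1]. The clique inequality
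$$\sum_{i<j}d_{ij}\ge\binom{n+1}{3}\tag{1}$$
is valid for $\overline{Q_n}$. Applied to the regular simplex, it gives $\bar t_n\ge(n+1)/3$.

The representation of a Euclidean metric as an average of projections is classical; see [6]. Ball [2] showed that separated Euclidean metrics satisfy the negative-type inequalities with a quantitative margin. The approximation algorithms in [5, 8] turn geometric relaxations into layouts, but they concern non-negative edge weights. Membership in $Q_n$ requires every distance to be reproduced exactly, so it involves coefficients of both signs. We know of no earlier work on $t_n$.

### 2.2 Needles and sweeps

Our lower bound uses betweenness constraints, in the sense of Opatrny [12], together with Dirichlet's pigeonhole argument. It borrows two geometric ideas. One is Pál's observation, from the Kakeya needle problem, that a long detour moves a needle cheaply between parallel lines [4]. The other is the repeated use of bundles of nearby lines in constructions of long monotone paths in arrangements, due to Sharir (see [7]), Matoušek [11] and Balogh *et al.* [3]. No theorem from these papers is needed.

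Our upper bound sweeps the points with a hyperplane that may turn, in the spirit of topological sweeping [7]. It uses the Lovász local lemma in the following form [9]. Suppose that finitely many events are determined by independent random variables, that each shares variables with at most $a$ others, and that each has probability at most $x(1-x)^a$, where $0<x<1$. Then with positive probability none of them occurs. Moreover, if a further event shares variables with at most $b$ of them, then conditioning on none occurring multiplies its probability by at most $(1-x)^{-b}$.

## 3. On Membership in $Q_n$ and its Closure

### 3.1 A class of valid inequalities

The *slack* of a triple $(a,b,c)$ of distinct points is $d_{ab}+d_{bc}-d_{ac}$. A layout $\prec$ *respects* the triple if $b$ lies between $a$ and $c$. In that case the statements $a\prec b$, $b\prec c$ and $a\prec c$ are equivalent.

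**Lemma 3.1.** *If no layout respects all triples of a family $\mathcal T$, then the total slack of $\mathcal T$ is at least $2$ at every point of $\overline{Q_n}$.*

*Proof.* In a $1$-separated line metric, all slacks are non-negative, and a triple that is not respected has slack at least $2$. The total slack is linear in $d$. ∎

**Example 3.2.** No layout respects all the triples $(i-1,i,i+1)$ around a cycle. For the unit square with the $\ell_1$ distance, these triples have slack $0$. So no multiple of this metric lies in $\overline{Q_4}$. For the Euclidean regular $n$-gon of side $1$, each has slack $2-2\cos(\pi/n)\le10/n^2$. Hence $\bar t_{n,2}\ge n/5$.

### 3.2 A sufficient condition

Let $d$ be the metric of distinct points $p_1,\dots,p_n\in\mathbb R^k$, and let $g$ be a standard Gaussian vector in $\mathbb R^k$. We call $g_i=\langle g,p_i\rangle$ the *height* of $i$. Almost surely the heights are distinct. For a subspace $E$ and an interval $I$ of length $2\eta$, the bound on the Gaussian density gives
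$$\Pr\bigl[\langle g,x\rangle\in I \,\big|\, \text{the projection of $g$ on $E$}\bigr]\le \eta/\operatorname{dist}(x,E).\tag{2}$$

A *cost function* is a non-negative function $f$ on the subsets of $[n]$ with $f(\emptyset)=f([n])=0$. The cost of a layout is the sum of $f$ over its initial segments. Put
$$U(g,y)=\{i: g_i<y\},\qquad F(g)=\int_{\mathbb R} f(U(g,y))\,dy .$$

**Lemma 3.3.** *Suppose that, for every cost function, some layout has cost at most $t\,\mathbb EF(g)$. Then $td\in Q_n$.*

*Proof.* For $\emptyset\ne U\subsetneq[n]$, let $\mu_U$ be the expected length of $\{y:U(g,y)=U\}$. Then $\mathbb EF(g)=\sum_U\mu_Uf(U)$, and $\sum_U\mu_Ud_U=\gamma d$ with $\gamma=\sqrt{2/\pi}<1$.

By Farkas' lemma, there is a random layout that has each $U$ as an initial segment with probability at most $t\mu_U$. With a small probability, replace it by the order of the heights. The new probabilities $x_U$ satisfy $x_U\le t\mu_U/\gamma$, and they are positive exactly when $\mu_U>0$. Place the points on the line in this random order, leaving a gap $t\mu_U/(\gamma x_U)\ge1$ after each initial segment $U$. The expected metric is $td$. ∎

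**Proposition 3.4.** *We have $t_n\le2n^2$, and $t_{n,k}\le12n^{2-1/k}$ for $k\ge2$.*

*Proof.* Let $d$ be $1$-separated, and put $S=\sum_{i<j}1/d_{ij}$. By (2), with probability at least $1/2$ all heights differ by at least $1/(2S)$. The order of the heights then costs at most $2SF(g)$. So Lemma 3.3 applies with $t=4S\le 2n^2$. In $\mathbb R^k$, a volume comparison shows that the $j$th nearest neighbour of a point is at distance at least $j^{1/k}/3$. This gives $S\le3n^{2-1/k}$. ∎

## 4. Separated Euclidean Metrics outside $\overline{Q_n}$

**Theorem 4.1.** *There is an absolute constant $C$ such that, for all $k\ge2$ and $n\ge3$,*
$$\bar t_{n,k}\ge C^{-k}\,(n/\log n)^{3/2-1/(2k)}.$$

Taking $k=2$ and $k=\lceil\sqrt{\log n}\,\rceil$ gives the following.

**Corollary 4.2.** *We have $\bar t_{n,2}\ge (n/\log n)^{5/4}/C$ and $\bar t_n\ge n^{3/2}e^{-C\sqrt{\log n}}$.*

We will construct triples that force a layout to orient parallel pairs alike, and to keep the orientation when a lattice direction is tilted slightly. The first lemma shows that these demands are contradictory. The second lets us divide each tilt into many steps while using few points. This saves slack, because slack is quadratic in the angle.

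Let $q\ge8$ be a power of two, and put
$$G=\{1,\dots,q^2\}^k,\qquad \Delta=(G-G)\setminus\{0\},\qquad V=\{\pm e_1,\dots,\pm e_k\},$$
$$h=\sqrt5\,k\,q^{2-2k},\qquad M=q^k,\qquad \theta=h/M .$$
Note that $h$ is irrational and less than $1/8$.

**Lemma 4.3.** *There are sets $Y\subset\mathbb R^k$ and $W\subset\mathbb R^k\setminus\{0\}$, of size at most $C^kq^{2k}\log q$ and with $W\supseteq\Delta\cup(\Delta+hV)$, such that no linear order $\prec$ on $Y$ and map $\operatorname{sg}:W\to\{+,-\}$ satisfy both of the following.*

1. *If $a,a'\in Y$ and $a'-a$ is a positive multiple of $w\in W$, then $a\prec a'$ if and only if $\operatorname{sg}(w)=+$.*
2. *$\operatorname{sg}(u)=\operatorname{sg}(u+hv)$ for all $u\in\Delta$ and $v\in V$.*

*Proof.* Define $J$ by $2^J=|G|/2$. Let $E=\{0\}\cup\{2^shv:0\le s\le J,\ v\in V\}$ and $W=\Delta+E$. Since $h$ is irrational, $0\notin W$.

For $u\in\Delta$ we have $\|u\|_1<kq^2<2^Jh$. So $0$ is a combination, with positive coefficients, of the $2k$ vectors $u+2^Jhv$, $v\in V$. Choose a closed polygon whose edges are positive multiples of these vectors. Let $Y$ consist of $G+E$ and the vertices of all these polygons. The size bounds are immediate.

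Suppose that 1 and 2 hold, and list $G$ as $z_0\prec z_1\prec\cdots$. We claim that
$$z_i\prec z_{i+2^s}+2^shv\qquad(0\le s\le J,\ \ i+2^s<|G|,\ \ v\in V).$$
For $s=0$ this follows from 1 and 2. If it holds for some $s<J$, then
$$z_i\prec z_{i+2^s}+2^shv\prec z_{i+2^{s+1}}+2^{s+1}hv .$$
The second relation is the claim for the index $i+2^s$, translated by $2^shv$ using 1. This proves the claim.

For $u=z_{2^J}-z_0$ we now have $\operatorname{sg}(u+2^Jhv)=+$ for every $v$. The polygon of $u$ is therefore a cycle of $\prec$, which is impossible. ∎

Let $\Pi=\mathbb Z^k\cap(-q/2,q/2]^k$. Every $u\in\Delta$ has a unique expression $u=qc-p$ with $p\in\Pi$ and $c\in\mathbb Z^k$, and then $\|c\|_\infty\le q$. Put $\rho_u=1/q$ if $c\ne0$, and $\rho_u=1$ otherwise. Let $\Phi=\{i\theta v:0\le i\le M,\ v\in V\}$.

**Lemma 4.4.** *For each $p\in\Pi$ there is a $\frac14$-separated set $X_p\ni0$ of size at most $C^kq^k\log q$ with the following property. For all $u=qc-p\in\Delta$ and $\phi\in\Phi$, some $x,x'\in X_p$ satisfy $x'-x=\rho_u(u+\phi)$.*

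*Proof.* Take $m$ widely spaced copies of the grid $\{1,\dots,2q\}^k$. Treat the grid points independently. Leave each in place with probability $1/2$, and otherwise move it by $(\phi-p)/q$, with $\phi\in\Phi$ uniform. Two displacements differ by at most $3/4$ in each coordinate, so the resulting set is $\frac14$-separated.

Fix $c\ne0$ and $\phi$. Each copy contains at least $q^k/2$ disjoint pairs $(x,x+c)$. Each pair acquires the difference $(u+\phi)/q$ with probability at least $1/(4|\Phi|)$. Since $|\Phi|\le3kq^k$, all pairs fail with probability at most $e^{-m/(24k)}$. By a union bound, some $m=O(k^2\log q)$ serves all $c\ne0$ and all $\phi$.

For $c=0$, which occurs only if $p\ne0$, add $|\Phi|$ widely spaced pairs with the required differences. Finally, translate the set so that it contains $0$. ∎

*Proof of Theorem 4.1.* For $u=qc-p\in\Delta$ and $\phi\in\Phi$, define
$$b(u,\phi)=qc+\phi,\qquad b^*(u,\phi)=\frac{q(c+p)+\phi}{q+1}.$$
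Then $b-p=u+\phi$ and $b^*-p=(u+\phi)/(q+1)$, so $b^*$ lies strictly between $p$ and $b$. Both $c$ and $c+p$ take at most $C^kq^k$ values. Hence there are only $C^kq^{2k}$ distinct points $b$ and $b^*$. Let $Y'$ consist of these points, $Y$ and $\Pi$.

For large $R$, consider the set
$$RY'\ \cup\ \bigcup_{p\in\Pi}(Rp+X_p)\ \cup\ \{\pm R^3w:w\in W\}.$$
It is $\frac14$-separated and has at most $C^kq^{2k}\log q$ points. We use three kinds of triples.

* **(T1)** The triples $(-R^3w,Ra,R^3w)$ for $a\in Y'$ and $w\in W$. Also the triples $(Ra,Ra',R^3w)$, where $a,a'\in Y'$ and $a'-a$ is a positive multiple of $w\in W$.
* **(T2)** The triples $(Rp+x,\,Rb^*(u,\phi),\,Rb(u,\phi))$ for $u=qc-p\in\Delta$, $\phi\in\Phi$ and $x\in X_p$.
* **(T3)** For $u=qc-p\in\Delta$, $v\in V$ and $0\le i<M$, take one pair $x,x'$ given by Lemma 4.4 for $\phi=i\theta v$. Include $(Rp+x,\,Rp+x',\,Rb(u,j\theta v))$ for $j=i$ and $j=i+1$.

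*No layout respects all the triples.* Suppose that $\prec$ does. Put $\operatorname{sg}(w)=+$ exactly when $-R^3w\prec R^3w$. By (T1), condition 1 of Lemma 4.3 holds on all of $RY'$. By (T2), the truth of $Rp+x\prec Rb(u,j\theta v)$ does not depend on $x\in X_p$. By (T3), it then does not depend on $j$ either. Taking $x=0$ and $j\in\{0,M\}$ gives condition 2, a contradiction.

*The total slack is small.* Let $\psi$ be the angle between $b-a$ and $c-b$ in a triple $(a,b,c)$. Projecting on the direction of $c-b$ shows that the slack is at most $|b-a|(1-\cos\psi)$. In (T1), lengths are $O(R^3)$ and angles are $O(R^{-2})$. In (T2), lengths are $O(R)$ and angles are $O(R^{-1})$. So these slacks tend to $0$ as $R\to\infty$, as do those in (T3) with $j=i$.

For $j=i+1$, the limiting angle is acute and its sine is at most $\theta/|u+\phi|$. The limiting slack is thus at most $\rho_u\theta^2/|u+\phi|\le2\rho_u\theta^2/|u|$. The sum of $1/|u|$ over non-zero integer vectors with $\|u\|_\infty\le m$ is at most $C^km^{k-1}$. For large $R$, the total slack is therefore at most
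$$C^kM\theta^2\,(q^{2k-3}+q^{k-1})\le C^kq^{1-3k}.$$

Now scale by $4$, add distant points if necessary, and apply Lemma 3.1. For some constant $C_1$, we obtain $\bar t_{n,k}\ge C_1^{-k}q^{3k-1}$ whenever $n\ge C_1^kq^{2k}\log q$. The theorem follows by taking the largest power of two $q\ge8$ with $C_1^kq^{2k}\le n/\log n$. If there is none, then $n/\log n\le C^k$, and the bound $\bar t_{n,k}\ge1$ suffices. ∎

## 5. Separated Euclidean Metrics inside $Q_n$

**Theorem 5.1.** *There is an absolute constant $C$ such that $t_n\le n^{5/3}(\log n)^C$ for all large $n$.*

Throughout this section, $n$ is large, $d$ is a $1$-separated Euclidean metric, and $f$ is a cost function.

Ordering by height amounts to sweeping the points with a hyperplane, and the obstacles are the small gaps between heights. Subsection 5.1 widens these gaps by letting the hyperplane wobble. Subsections 5.2 and 5.3 show that this nearly always works, except when the hyperplane meets a dense cluster and a very distant point at the same time. Subsection 5.4 passes such distant points by rotating the hyperplane about the cluster.

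### 5.1 Blocks

The *weight* of a pair $i,j$ is $1/d_{ij}$. Fix $0<\varepsilon\le1$ and $g$. Distinct points $i,j$ are *close* if $|g_i-g_j|\le\varepsilon d_{ij}$. The *blocks* are the components of the graph of close pairs. If $i,j$ are close and $g_i<g_l<g_j$, then $l$ is close to $i$ or to $j$, by the triangle inequality. So each block is an interval in the order of the heights.

Let $B$ be a block, and let $D$ be the larger of $1$ and its diameter. For $\Lambda\ge1$, call $B$ *$\Lambda$-light* if the following holds for every interval $I$ of length $\varepsilon D$: the ordered close pairs $(i,j)$ with $i\in B$ and $g_i\in I$ have total weight at most $\Lambda$.

Let $B^-$ be the set of points below $B$. Define $F_B$ like $F$, but counting only the sets $U$ with $B^-\subsetneq U\subseteq B^-\cup B$. Put $\sigma=\varepsilon/(20\log n)$ and $\delta=\sigma/(100\Lambda)$, and let $g'$ be an independent copy of $g$. Since $\sum_BF_B\le F$ and $F$ is positively homogeneous,
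$$\mathbb E\sum_BF_B(g+\sigma g')\le\sqrt{1+\sigma^2}\;\mathbb EF(g)\le2\,\mathbb EF(g).\tag{3}$$

**Lemma 5.2.** *The elements of a $\Lambda$-light block $B$ can be added to $B^-$ one at a time, so that the $|B|$ resulting sets have total cost at most $(6/\delta)\,\mathbb E_{g'}F_B(g+\sigma g')$.*

*Proof.* Put $\eta=\varepsilon D$, fix $o\in B$, and let $\tilde p_j=(p_j-p_o,D)\in\mathbb R^{k+1}$. Take independent standard Gaussian vectors $\zeta_m\in\mathbb R^{k+1}$ for $m\in\mathbb Z$. For $0\le x\le1$, define
$$\zeta((m+x)\eta)=\cos(\pi x/2)\,\zeta_m+\sin(\pi x/2)\,\zeta_{m+1},\qquad h_j(y)=g_j+\sigma\langle\zeta(y),\tilde p_j\rangle .$$
Call $\zeta_m$ *tame* if $|\langle\zeta_m,v\rangle|\le|v|\log n$ for all vectors $v$ of the form $\tilde p_j$ or $\tilde p_i-\tilde p_j$. This holds with probability $1-o(1)$.

Let $B_m=\{i\in B:m\eta\le g_i<(m+1)\eta\}$. The non-empty $B_m$ have consecutive indices. If $\zeta_{m-1},\dots,\zeta_{m+2}$ are tame, then on $[(m-1)\eta,(m+2)\eta]$ we have:

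* for $j\in B$, $|h_j-g_j|\le\eta/10$ and $h_j$ is $\frac16$-Lipschitz;
* for distinct $i,j$ that are not close, $h_j-h_i$ has the sign of $g_j-g_i$ and absolute value at least $\varepsilon/2$.

In particular, for $i\in B_m$ the equation $h_i(y)=y$ has exactly one solution $y_i$ in this interval.

For non-empty $B_m$, let $\mathcal E_m$ be the event that one of these four vectors is not tame, or that $|h_j(y_i)-y_i|\le\delta$ for some close pair $(i,j)$ with $i\in B_m$. The numbers $\langle\zeta_l,\tilde p_i\rangle$ determine $y_i$. Given these numbers, $h_j(y_i)$ is Gaussian with standard deviation
$$\sigma\operatorname{dist}(\tilde p_j,\mathbb R\tilde p_i)\ge\sigma d_{ij}/\sqrt2,$$
because $\tilde p_i$ makes an angle of at least $45^\circ$ with $\mathbb R^k\times\{0\}$. Hence $\Pr[\mathcal E_m]\le2\delta\Lambda/\sigma+o(1)\le1/20$. Each $\mathcal E_m$ shares variables with at most six others, so the local lemma applies with $x=1/7$. Condition on no $\mathcal E_m$ occurring.

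Order $B$ by the $y_i$. For $y_i<y<y_i+\delta/2$, the two properties above show that
$$\{j:h_j(y)<y\}=B^-\cup\{j\in B:y_j\le y_i\}.$$
So the total cost is at most $2/\delta$ times the integral of $f(\{j:h_j(y)<y\})$ over $y$, counting only the sets allowed in $F_B$.

For fixed $y$, the integrand depends on two consecutive $\zeta_m$. The conditioning therefore raises its expectation by a factor of at most $(7/6)^5<3$. Without the conditioning, $\zeta(y)$ is a standard Gaussian vector, so in the expectation we may replace it by one vector $(g',g'')$ that does not depend on $y$. The $h_j$ then become the heights for $g+\sigma g'$, shifted by a common constant, and the integral becomes $F_B(g+\sigma g')$. ∎

This already determines the exponent when the distances do not vary much.

**Corollary 5.3.** *Fix an integer $l\ge1$. If $d$ is Euclidean and all its distances lie in $[1,\Delta]$, then $td\in Q_n$ for some $t=O(n^{1+2/l}\Delta^{2l+1}\log n)$, whereas $td\notin\overline{Q_n}$ for $t<(n+1)/(3\Delta)$. Thus, for $\Delta=n^{o(1)}$, the threshold is $n^{1+o(1)}$.*

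*Proof.* The negative statement follows from (1). Call an $(l+1)$-tuple *independent* if each of its points after the first is at distance more than $1/4$ from the affine hull of its predecessors. By a volume comparison, at most $(5\Delta)^l$ points lie within $1/4$ of a flat of dimension less than $l$. So any $S\ge2(5\Delta)^l$ points contain at least $(S/2)^{l+1}$ independent tuples.

By (2), the expected number of independent tuples whose heights lie within $3/n$ of each other is at most $12^ln$. Hence, with probability at least $1/2$, no interval of length $3/n$ contains more than $S=O(\Delta^ln^{1/l})$ heights. For $\varepsilon=1/(n\Delta)$, all blocks are then $S^2$-light. Concatenate the orders from Lemma 5.2, and apply (3) and Lemma 3.3. ∎

For the rest of the section, we set
$$A=(\log n)^{C_0},\qquad \varepsilon=n^{-5/3}A^{-2},\qquad\Lambda=\log^3n,$$
and *light* means $\Lambda$-light. The symbol $\lesssim$ hides constant factors and powers of $\log n$ that do not depend on $C_0$. We take the constant $C_0$ so large that all quantities shown below to be $\lesssim1/A$ tend to $0$.

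### 5.2 Nearly collinear points

The *tube* $\operatorname{Tub}(a,b)$ is the set of points within $1/4$ of the line $ab$. Projection on this line shrinks distances in the tube by a factor of at most $2$. So a point of a tube has $O(\rho)$ points of the tube within distance $\rho\ge1$, and its pairs within the tube have total weight $O(\log n)$. If $c\in\operatorname{Tub}(a,b)$ and $d_{ac}>d_{ab}$, then $b\in\operatorname{Tub}(a,c)$. Consequently,
$$\sum_{b\ne a}|\operatorname{Tub}(a,b)|/d_{ab}\lesssim n\qquad\text{for every }a.\tag{4}$$

We also use a standard consequence of random sampling. Given at most $n^2$ subsets of $[n]$, each of size at least $K$, some set of $O((n/K)\log n)$ points meets them all. Put $\kappa=n^{-1/3}/100$.

**Lemma 5.4.** *One can declare pairs of total weight $\lesssim n^{5/3}$ to be exceptional, so that the following holds. If a set $X$ of points lies within $\kappa$ of a line, then its non-exceptional pairs have total weight $O(\log^2n)$.*

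*Proof.* The *neighbours* of $a$ are the $\lceil n^{2/3}\rceil$ other points nearest to it. Choose a set $R$ of $O(n^{1/3}\log n)$ points that contains a neighbour of every point. A point $a'\ne a$ is a *guide* of $a$ if it is a neighbour of $a$, or if $d_{aa'}\le n^{1/3}$ and $a'\in\operatorname{Tub}(a,r)$ for some $r\in R\setminus\{a\}$. Each point has $\lesssim n^{2/3}$ guides.

Declare $\{a,b\}$ exceptional if $d_{ab}>n^{1/3}$, or if $b\in\operatorname{Tub}(a,a')$ for a guide $a'$ of $a$, or if the same holds with $a$ and $b$ exchanged. The total weight of these pairs is $\lesssim n^{5/3}$.

We may assume that every $a\in X$ belongs to a non-exceptional pair $\{a,b\}\subseteq X$. Let $a'$ be the point of $X\setminus\{a\}$ nearest to $a$, and put $\nu(a)=d_{aa'}\le n^{1/3}$. Any pair $i,j$ in $X$ makes an angle with the given line whose sine is at most $2\kappa/d_{ij}$. So $b$ is within $4\kappa n^{1/3}<1/4$ of the line $aa'$. It follows that $a'$ is not a guide of $a$.

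We claim that $d_{ac}\le5\nu(a)\nu(c)$ for distinct $a,c\in X$. Let $r\in R$ be a neighbour of $c$. Since $c'$ is not a neighbour of $c$, we have $d_{cr}\le\nu(c)$. This proves the claim if $r=a$. Otherwise $a'\notin\operatorname{Tub}(a,r)$, and adding sines of angles gives
$$\frac14<\nu(a)\Bigl(\frac{2\kappa}{\nu(a)}+\frac{2\kappa}{d_{ac}}+\frac{\nu(c)}{d_{ac}}\Bigr)\le4\kappa+\frac{\nu(a)\nu(c)}{d_{ac}},$$
which again proves it.

For a power of two $s$, let $X_s=\{a\in X:s\le\nu(a)<2s\}$. This set is $s$-separated, lies along a line, and has diameter at most $20s^2$. So $|X_s|=O(s)$. For $s'\ge s$, the pairs joining one point of $X_s$ to $X_{s'}$ have weight $O((\log n)/s')$. Summing $O((s/s')\log n)$ over $s\le s'$ completes the proof. ∎

### 5.3 Windows

For an ordered pair $(a,b)$ and a point $c$, let $\omega_c(a,b)$ be the largest of $1$, $\varepsilon d_{ac}$ and the distance from $c$ to the line $ab$. The *density* $\lambda(a,b)$ is the maximum of $K/L$ over all powers of two $K,L\ge1$ such that at least $K$ points have $\omega_c(a,b)\le L$. Grouping the points by the size of $\omega_c$ gives
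$$\sum_{c\ne a}\frac1{d_{ac}}\le\sum_c\frac1{\omega_c(a,b)}\lesssim\lambda(a,b).\tag{5}$$
Hence the pairs of density at most $\lambda$ have total weight $\lesssim n\lambda$.

Consider all powers of two $K\le n$ and $L\ge1$ with $K/L\ge n^{2/3}$. For each such choice, take a set $R_{K,L}$ of $O((n/K)\log n)$ points that meets every set $\{c:\omega_c(a,b)\le L\}$ of size at least $K$. A *window* is a triple $w=(K,L,r)$ with $r\in R_{K,L}$. Its density is $K/L$, and we associate with it the numbers
$$H=L\log n,\qquad T=K^2n^{-7/3},\qquad M_w=AKn^{-1/3}.$$
There are $\lesssim n^{1/3}$ windows, and direct substitution gives
$$2\varepsilon\le\frac1n\le T\le n^{-1/3},\qquad \max\{nT,n^{1/3}\}\le M_w,\qquad \sum_w\frac{nT}{M_w}\lesssim\frac1A,\qquad \varepsilon n\sum_wM_w\lesssim\frac1A.\tag{6}$$

The *slab* of $w$ is the set $\{(g,y):|y-g_r|\le H\}$. List the windows in order of non-increasing density. The *region* of $w$ is its slab with all earlier slabs removed.

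When the window is understood, we write $\rho_i=d_{ri}$. Fix a parameter $s\in(1,2)$. A point $c$ is *remote* for $w$ if $\rho_c>sH/T$. A block $B$ is *enclosed* in either of two cases:

* none of the pairs $(g,g_i)$, $i\in B$, lies in a slab;
* they all lie in the region of one window, and no point of $B$ is remote for that window.

**Lemma 5.5.** *The expected number of enclosed blocks that are not light is $\lesssim1/A$.*

*Proof.* Consider a close pair $(a,b)$ of density $\lambda$, and put $D_\lambda=4n^{7/3}\lambda^{-2}\log n$. Call the pair *faulty* if one of the following holds.

1. It is exceptional, or $\lambda<n^{2/3}$.
2. We have $\lambda\ge n^{2/3}$, and $(g,g_a)$ lies in no slab of density $\lambda$.
3. We have $\lambda\ge n^{2/3}$, and some point $c$ at distance more than $\kappa$ from the line $ab$ satisfies $d_{ac}\le D_\lambda$ and $|g_c-g_a|\le2\varepsilon D_\lambda$.

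We first bound the expected weight of the faulty pairs. A pair is close with probability at most $\varepsilon$, so case 1 contributes $\lesssim\varepsilon n^{5/3}$.

In case 2, choose a window with $K/L=\lambda$ and $\omega_r(a,b)\le L$. The component of $p_r-p_a$ along the line $ab$ has length at most $L/\varepsilon$. As the pair is close, this component contributes at most $L$ to $|g_r-g_a|$. The orthogonal component has length at most $L$, so it contributes more than $H-L$ with probability at most $n^{-3}$. Thus case 2 contributes at most $1/n$.

In case 3, by (2), the probability for a given $c$ is at most $2\varepsilon^2D_\lambda$ divided by the distance from $c$ to the line. Outside $\operatorname{Tub}(a,b)$ this distance is at least $\omega_c(a,b)/4$, since $\varepsilon D_\lambda\le1$. Inside the tube it exceeds $\kappa$. By (5), the probability of case 3 is
$$\lesssim\varepsilon^2n^{7/3}/\lambda+\varepsilon^2n^{4/3}|\operatorname{Tub}(a,b)| .$$
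By (4) and the weight bound following (5), case 3 contributes $\lesssim\varepsilon^2n^{10/3}$. Altogether, the expected faulty weight is $\lesssim1/A$.

Now let $B$ be enclosed and not light. Consider the close pairs counted for an interval $I$ that witnesses this. Suppose that one of them, say $(a,b)$ of density $\lambda$, is not faulty. Then $B$ lies in the region of a window of density at least $\lambda$, so $D\le4H/T\le D_\lambda$. As case 3 fails, all the counted pairs lie within $\kappa$ of the line $ab$. By Lemma 5.4, the non-faulty ones have weight $O(\log^2n)$. The total counted weight exceeds $\log^3n$, so in every case $B$ contains faulty pairs of total weight at least $1$. ∎

### 5.4 Passing the remote points

Fix a second parameter $s'\in(1,2)$. For each window $w$, list its remote points in order of non-increasing $\rho_c$. A pair $(g,y)$ in the region of $w$ belongs to the *zone* $Z_{w,c}$ if $c$ is the first remote point with $|y-g_c|\le s'\varepsilon\rho_c$. The zones are disjoint. Put
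$$u_i=\frac{p_i-p_r}{\rho_i}\quad(i\ne r),\qquad \theta_{ic}=\frac{\langle p_i-p_r,u_c\rangle}{\rho_c}.$$
If $(g,g_i)\in Z_{w,c}$, then the order of the list gives $\rho_i\le\rho_c$, and so $|\theta_{ic}|\le\rho_i/\rho_c\le1$.

We must discount those $g$ that are nearly orthogonal to too many of the $u_i$. For this, define
$$N_w(g)=\sum_{i\ne r}\Bigl(1+\frac{\langle g,u_i\rangle^2}{T^2}\Bigr)^{-1/2},\qquad \chi(g)=\exp\Bigl(-\sum_w\frac{N_w(g)}{M_w}\Bigr).$$
We have $\mathbb EN_w\lesssim nT$, so (6) gives $\mathbb E\chi\ge1/2$. Differentiation gives $|\nabla N_w|\le N_w/(2T)$. It follows that
$$|\nabla\chi|\le n,\qquad\text{and}\qquad \chi(g)N_w(\bar g)\le3M_w\ \text{ whenever }|g-\bar g|\le2T.\tag{7}$$

Consider the digraph on the subsets of $[n]$ with arcs $U\to U\cup\{i\}$ for $i\notin U$. Layouts are the paths from $\emptyset$ to $[n]$. Given a real weighting of the arcs, form its vector of net inflows. The *defect* of the weighting is the $\ell_1$-distance from this vector to $(\mathbf 1_{[n]}-\mathbf 1_\emptyset)\,\mathbb E\chi$.

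Let $\alpha_i(g)$ be the unit vector of the arc that adds $i$ to $U(g,g_i)$. Put $\vartheta_i(g)=\theta_{ic}$ if $(g,g_i)\in Z_{w,c}$, and $\vartheta_i(g)=1$ if $(g,g_i)$ lies in no zone. Define
$$\varphi=\mathbb E\Bigl[\chi(g)\sum_i\vartheta_i(g)\,\alpha_i(g)\Bigr].\tag{8}$$
Geometrically, $\theta_{ic}$ is the speed at which a hyperplane passes $i$ when it rotates about $r$ so as to pass $c$ at unit speed.

**Lemma 5.6.** *The defect of $\varphi$ is $\lesssim1/A$.*

*Proof.* If every $\vartheta_i$ were $1$, the defect would be $0$. Let $\psi$ be a function on subsets with $|\psi|\le1$, and let $\psi(\alpha_i)$ be its increment along the arc. By (6), it suffices to prove $|\Sigma|\lesssim\varepsilon M_w$ for each zone, where
$$\Sigma=\mathbb E\Bigl[\chi(g)\sum_i(1-\theta_{ic})\,\mathbf 1\{(g,g_i)\in Z_{w,c}\}\,\psi(\alpha_i(g))\Bigr].$$

Write $g=\bar g+\tau u_c$ with $\bar g\perp u_c$, and write $y=g_c+z$. For fixed $\bar g$ and $z$, the function $y-g_i$ is affine in $\tau$, with slope $\rho_c(1-\theta_{ic})$. In each term with $\theta_{ic}\neq1$, change variables from $\tau$ to $z=g_i-g_c$. This gives
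$$\Sigma=\frac1{\rho_c}\,\mathbb E_{\bar g}\int\sum_\tau\Gamma(\tau)\,\bigl(\text{jump of }\psi(U(g,y))\text{ at }\tau\bigr)\,dz .$$
Here $\Gamma(\tau)$ is the product of $\chi(g)$, the Gaussian density at $\tau$, and the indicator of $(g,y)\in Z_{w,c}$. Summation by parts bounds the inner sum by the total variation of $\Gamma$.

On the zone we have $|z|\le2\varepsilon\rho_c$ and $|z+\tau\rho_c|\le H$, so $|\tau|\le2T$. For fixed $\bar g$ and such a $z$, the slab is an interval of values of $\tau$. The zone is obtained from it by removing one interval for each earlier window and one for each earlier remote point $c'$. The point $c'$ matters only if $|\langle g,u_{c'}\rangle|\le2T$ somewhere on the slab interval. In that case $|\langle\bar g,u_{c'}\rangle|\le4T$, which holds for at most $5N_w(\bar g)$ points.

By (7) and (6), the total variation of $\Gamma$ is therefore $\lesssim nT+n^{1/3}+M_w\lesssim M_w$. Since $z$ ranges over an interval of length at most $4\varepsilon\rho_c$, the bound on $\Sigma$ follows. ∎

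Within a window, call $(i,c)$ a *conflict* if $c$ is remote, $\rho_i\le\rho_c$, and either $i$ is not remote or $\theta_{ic}<0$. The conflict is *active* at $g$ if some $y$ satisfies
$$|y-g_r|\le H,\qquad |y-g_c|\le2\varepsilon\rho_c,\qquad |y-g_i|\le\varepsilon\rho_i .$$
Let $\Xi$ be the sum of $(\rho_i/\rho_c)\,\mathbb E[\chi\cdot\mathbf 1\{\text{active}\}]$ over all windows and all conflicts.

**Lemma 5.7.** *The average of $\Xi$ over $s\in(1,2)$ is $\lesssim1/A$.*

*Proof.* Fix $w$ and $c$ with $\rho_c>H/T$. Write $g=\bar g+\tau u_c$ as before, and fix $\bar g$. Let $i\ne c$ satisfy $0<\rho_i\le\rho_c$.

For uniform $s$, the pair $(i,c)$ is a conflict with probability at most $4(1-\theta_{ic})$. This is trivial if $\theta_{ic}\le1/2$. Otherwise, a conflict requires $\rho_i\le sH/T<\rho_c$, and hence $\rho_c<2\rho_i\le4H/T$. Its probability is then at most $(\rho_c-\rho_i)T/H\le4(1-\theta_{ic})$.

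Activity implies $|\tau|\le2T$ and $|g_i-g_c|\le3\varepsilon\rho_c$. The latter confines $\tau$ to an interval of length $6\varepsilon/(1-\theta_{ic})$. Activity also implies
$$|\langle\bar g,u_i\rangle|\le H/\rho_i+\varepsilon+2T\le4T\rho_c/\rho_i ,$$
so $\rho_i/\rho_c$ is at most five times the $i$th term of $N_w(\bar g)$. Multiplying these bounds and using (7), we find that the sum over $i$ is $O(\varepsilon M_w)$. Now sum over $c$ and $w$, using (6). ∎

*Proof of Theorem 5.1.* Choose $s$ and $s'$ independently and uniformly in $(1,2)$. For each $g$, remove from the $y$-axis the zones and the slab boundaries $g_r\pm H$. Call the remaining maximal intervals *stretches*. Almost surely, every height lies in a zone or in a stretch. The arcs $\alpha_i(g)$ belonging to one stretch form a path, and each has $\vartheta_i=1$.

Call $y$ *clean* if no close pair has $g_i\le y\le g_j$. By the triangle inequality, $y$ is clean if, for some window, $|y-g_i|>\varepsilon\rho_i$ for all $i$.

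We make three kinds of deletions inside the expectation (8). Deleting an arc, or a whole path, with coefficient $x$ changes the net inflows by at most $2|x|$ in $\ell_1$-norm.

*Conflicts.* Delete $\alpha_i$ if $(g,g_i)\in Z_{w,c}$ and $(i,c)$ is a conflict. The conflict is active, with $y=g_i$. So the defect grows by at most $2\Xi$.

*Small gaps at remote points.* Delete $\alpha_i$ if $(g,g_i)\in Z_{w,c}$, the point $i$ is remote, and $|g_j-g_i|\le\varepsilon$ for some $j\ne i$. This requires $|\langle g,u_i\rangle|\le T$. By (2), its probability is at most $4\varepsilon T$ for each $j\notin\operatorname{Tub}(r,i)$, and at most $\varepsilon/d_{ij}$ for each $j$ in that tube. So the defect grows by $\lesssim\sum_w\varepsilon n(nT+1)\lesssim1/A$.

*Bad stretches.* Delete the path of each stretch that has an endpoint which is not clean. By (2), a slab boundary fails to be clean with probability at most $\varepsilon n$. These endpoints therefore contribute $\lesssim\varepsilon n^{4/3}$.

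Any other finite endpoint lies in the region of a window and has the form $y=g_c\pm s'\varepsilon\rho_c$, with $c$ remote. Every remote $i$ satisfies $|y-g_i|\ge s'\varepsilon\rho_i>\varepsilon\rho_i$ there. So if $y$ is not clean, then $|y-g_i|\le\varepsilon\rho_i$ for some non-remote $i$, and $(i,c)$ is an active conflict. Given $g$, $s$, the conflict and the sign, this inequality has probability at most $2\rho_i/\rho_c$ over $s'$. On average, these endpoints contribute $O(\Xi)$.

Every surviving stretch consists of whole blocks. These blocks are enclosed, because a remote point whose height lies in the region lies in a zone. Delete also the stretches that contain a block which is not light. By Lemma 5.5, the defect grows by $\lesssim1/A$.

By Lemmas 5.6 and 5.7, we can now fix $s$ and $s'$ so that the defect after all deletions is at most $1/8$. In each remaining block, replace its path by a cheapest path with the same ends. This does not change the defect. Call the resulting weighting $\varphi'$. It is non-negative, since all arcs with $\vartheta_i<0$ were deleted.

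Charge each arc the value of $f$ at its head. For a surviving arc in a zone, the coefficient is at most $1$, and the head equals $U(g,y)$ for all $y\in(g_i,g_i+\varepsilon]$. These arcs cost at most $\varepsilon^{-1}\mathbb EF(g)$ in total. By Lemma 5.2 and (3), the blocks cost at most $(12/\delta)\,\mathbb EF(g)$. So the cost of $\varphi'$ is $\lesssim\varepsilon^{-1}\mathbb EF(g)$.

Since the digraph is acyclic, $\varphi'$ decomposes into paths from vertices of negative net inflow to vertices of positive net inflow. Paths of total weight at least $3/8$ start at $\emptyset$, and paths of total weight at most $1/8$ end elsewhere than at $[n]$. So layouts carry weight at least $1/4$, and one of them has cost $\lesssim\varepsilon^{-1}\mathbb EF(g)$. As $\varepsilon^{-1}=n^{5/3}A^2$, Lemma 3.3 completes the proof. ∎

## 6. Concluding Remarks

Sufficiently separated Euclidean metrics always lie in $Q_n$, in contrast to $\ell_1$-embeddable metrics. The separation needed in the worst case is polynomially larger than the clique inequality suggests, and polynomially smaller than the random projection argument requires.

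Three questions remain. The first is the true exponent of $t_n$. We suspect that it is $3/2$, but have no proof. The second is the exponent in a fixed dimension, which for the plane we have placed between $5/4$ and $3/2$. The third is whether $t_n=\bar t_n$, or whether Euclidean metrics can detect in this way that $Q_n$ is not closed.

## References

[1] A. R. S. Amaral and A. N. Letchford. A polyhedral approach to the single row facility layout problem. *Math. Program.* 141, 2013.

[2] K. Ball. Eigenvalues of Euclidean distance matrices. *J. Approx. Theory* 68, 1992.

[3] J. Balogh, O. Regev, C. Smyth, W. Steiger and M. Szegedy. Long monotone paths in line arrangements. *Discrete Comput. Geom.* 32, 2004.

[4] A. S. Besicovitch. The Kakeya problem. *Amer. Math. Monthly* 70, 1963.

[5] M. Charikar, M. T. Hajiaghayi, H. Karloff and S. Rao. $\ell_2^2$ spreading metrics for vertex ordering problems. *Algorithmica* 56, 2010.

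[6] M. M. Deza and M. Laurent. *Geometry of Cuts and Metrics.* Springer, 1997.

[7] H. Edelsbrunner and L. J. Guibas. Topologically sweeping an arrangement. *J. Comput. System Sci.* 38, 1989.

[8] U. Feige and J. R. Lee. An improved approximation ratio for the minimum linear arrangement problem. *Inform. Process. Lett.* 101, 2007.

[9] B. Haeupler, B. Saha and A. Srinivasan. New constructive aspects of the Lovász local lemma. *J. ACM* 58, 2011.

[10] A. N. Letchford, G. Reinelt, H. Seitz and D. O. Theis. On a class of metrics related to graph layout problems. *Linear Algebra Appl.* 433, 2010. arXiv:0709.0910.

[11] J. Matoušek. Lower bounds on the length of monotone paths in arrangements. *Discrete Comput. Geom.* 6, 1991.

[12] J. Opatrny. Total ordering problem. *SIAM J. Comput.* 8, 1979.
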